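# Admissibility of Proportional Age Redistribution with Overlapping Age Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mortality sources often report deaths in different age groups. A simple way to reconcile them is to spread each grouped count over its ages in proportion to the estimated age distribution. When the groups are nested, this rule is a Dirichlet Bayes estimator. We ask whether it remains admissible when groups overlap. For age intervals, with at least one fully classified record, we show that it is admissible under Kullback–Leibler (KL) loss if and only if the groups are nested. This holds for all sample sizes and all positive pseudo-counts. We then determine how much can be gained, for arbitrary partitions. With $n$ observations in fixed proportions, the largest uniform reduction in risk is asymptotic to $K/n^3$, provided every non-singleton group has prior mass above two. The constant $K$ is explicit and vanishes exactly for nested groups, and the threshold two cannot be lowered. The analysis rests on an exact identity: the redistribution estimate is the posterior mean under a data-dependent determinantal tilt of the Dirichlet prior.

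## 1 Introduction

Estimates of child mortality by age usually draw on several sources, and their age categories need not match. One source may report deaths at 0–3 and 4–11 months, and another at 1–5 and 6–11 months. Fan, Liu, Perin and McCormick (2023) treat such counts as partially classified multinomial data with a Dirichlet prior. For disjoint groups they obtain the Bayes estimator in closed form and compare its KL risk with that of the estimator that ignores the grouped counts. Hamura (2022) studies this comparison for the Jeffreys prior. For overlapping groups, Fan et al. use a Gibbs sampler and give no risk theory.

Their closed form has a second interpretation. It is the fixed point of *proportional redistribution*: divide each grouped count among its ages in proportion to the current estimate, add the prior pseudo-counts, and normalize. This is the EM or self-consistency equation (Hartley, 1958; Turnbull, 1976; Dempster, Laird and Rubin, 1977), and it is just as easy to iterate when groups overlap. The closed form therefore has two natural extensions. The posterior mean is always admissible. Is the redistribution estimator admissible too, perhaps as a Bayes rule for some other prior? If not, how much does it lose?

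Admissibility of the multinomial maximum likelihood estimator (MLE) is classical (Alam, 1979; Brown, 1981). Meeden, Ghosh, Srinivasan and Vardeman (1989) extended it by stepwise Bayes arguments to the Kaplan–Meier estimator and related MLEs for censored data. Dickey, Jiang and Kadane (1987) gave closed-form Bayes estimators under nested censoring. The admissible half of our characterization is essentially contained in this literature.

On the asymptotic side, Ghosh and Sinha (1981) studied admissibility up to order $n^{-2}$ in risk. Hartigan (1998) and Ghosh and Liu (2011) studied priors whose Bayes rules match the MLE to higher order, and our prior $\pi$ below is of this kind. The effect of overlap appears one order later, at $n^{-3}$. We know of no earlier characterization of the groupings for which redistribution is admissible, and of no evaluation of the possible gain. This paper makes three contributions.

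- We represent the redistribution estimate exactly as a posterior mean under a data-dependent prior (Lemma 1).
- We show that one overlapping pair of age intervals makes it inadmissible at every sample size, and we construct a dominating estimator. The argument also covers the MLE (Theorem 2).
- For arbitrary partitions, we find the order and the constant of the best uniform improvement (Theorem 3). The Dirichlet posterior mean does not provide this improvement (Corollary 4).

## 2 Method

### 2.1 Problem Statement

Let $S=\{1,\dots,k\}$ index the finest age cells, and let $\Theta$ be the open probability simplex. For a vector $v$, write $v_A=\sum_{i\in A}v_i$. Source $s\in\{0,\dots,r\}$ uses a partition $\mathcal P_s$ of $S$, whose members we call *groups*. We observe independent counts
$$
(y_{s,A})_{A\in\mathcal P_s}\sim \mathrm{Multi}\big(N_s,(\theta_A)_{A\in\mathcal P_s}\big),\qquad N_s\ge1 .
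$$
Source $0$ is fully classified, and we write $x_i=y_{0,\{i\}}$. A data set $d$ has probability $c(d)\ell_d(\theta)$, where $\ell_d(\theta)=\prod_{s,A}\theta_A^{y_{s,A}}$ and $c(d)$ is a product of multinomial coefficients.

Two groups *cross* if they intersect and neither contains the other. The design is *nested* if no two groups cross.

Fix $\alpha\in(0,\infty)^k$, and put $n=\sum_sN_s$ and $\nu=n+\alpha_S$. Let $A_s(i)$ be the group of source $s$ containing $i$. The *redistribution estimator* $\delta=\delta(d)$ is the positive solution of
$$
\nu\,\delta_i=\alpha_i+x_i+\sum_{s=1}^r y_{s,A_s(i)}\frac{\delta_i}{\delta_{A_s(i)}},\qquad i\in S. \tag{1}
$$
The solution exists and is unique, because (1) characterizes the maximizer of the strictly concave function $\sum_i\alpha_i\log\lambda_i+\log\ell_d(\lambda)-\nu\lambda_S$ on $(0,\infty)^k$. Summing (1) shows that $\delta\in\Theta$.

We write $\hat\theta$ for the posterior mean under the prior $\mathrm{Dir}_\alpha$. The loss is $L(p,\theta)=\sum_i\theta_i\log(\theta_i/p_i)$, and $R(\delta,\theta)=E_\theta L(\delta,\theta)$ is the risk.

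### 2.2 Redistribution as a Posterior Mean

Define the fitted weights
$$
\hat w_{0,\{i\}}=\frac{x_i+\alpha_i}{\nu\delta_i},\qquad \hat w_{s,A}=\frac{y_{s,A}}{\nu\delta_A}\quad(s\ge1).
$$
Equation (1) says that $\sum_{s\ge0}\hat w_{s,A_s(i)}=1$ for every $i$.

Give $\mathbb R^k$ the inner product $\langle f,g\rangle_\theta=\sum_i\theta_if_ig_i$. Let $Q_A(\theta)$ be the orthogonal projection onto the mean-zero vectors supported on $A$:
$$
(Q_Af)_i=\mathbf 1\{i\in A\}\Big(f_i-\sum_{j\in A}\frac{\theta_j}{\theta_A}f_j\Big).
$$
For weights $w=(w_{s,A})$, put
$$
D(w,\theta)=\det\Big(I-\sum_{s\ge1}\sum_{A\in\mathcal P_s}w_{s,A}Q_A(\theta)\Big).
$$
These formulas extend to $(0,\infty)^k$, where they are homogeneous of degree zero. Gradients refer to this extension.

**Lemma 1.** *For every design and every $d$, we have $0<D(\hat w,\theta)\le 1$ and*
$$
\int(\theta-\delta)\,D(\hat w,\theta)\,\ell_d(\theta)\,\mathrm{Dir}_\alpha(d\theta)=0 .
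$$
*If the design is nested, $D(w,\theta)$ does not depend on $\theta$, and so $\delta=\hat\theta$.*

The proofs are collected in the supplementary material. Lemma 1 says that $\delta$ is always a posterior mean, but under a prior that may change with the data through $\hat w$. Admissibility depends on whether one prior can serve for all data sets.

### 2.3 Admissibility with Overlapping Age Groups

**Theorem 2.** *Suppose that every group is an interval of $S$, and fix any $N_0,\dots,N_r\ge1$.*

*(i) For every $\alpha\in(0,\infty)^k$, the estimator $\delta$ is admissible under KL loss if and only if the design is nested. Otherwise, changing $\delta$ on at most $k$ data sets strictly lowers its risk at every $\theta\in\Theta$.*

*(ii) Suppose that $N_0\ge3$. Under squared error loss, some version of the MLE is admissible if and only if the design is nested.*

The obstruction is geometric. Linear relations among likelihoods force linear relations among posterior means, whatever the prior. When two groups cross, redistribution follows a strictly convex curve where these relations require a straight line.

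### 2.4 The Size of the Improvement

The partitions are now arbitrary, so they may also classify deaths by cause or by region. Let $N_s=\rho_sn$ for fixed positive rationals $\rho_s$, and let $n\to\infty$. The best uniform improvement on $\delta$ is
$$
\Delta_n=\sup_{\delta'}\ \inf_{\theta\in\Theta}\ \{R(\delta,\theta)-R(\delta',\theta)\},
$$
where $\delta'$ ranges over all $\Theta$-valued estimators.

Let $P_s=I-\sum_{A\in\mathcal P_s}Q_A$ be conditional expectation given $\mathcal P_s$, and let $\Pi$ be the projection onto constants. Put
$$
M=\sum_{s\ge0}\rho_sP_s,\qquad T_A(\theta)=\operatorname{tr}(M^{-1}Q_A),\qquad \pi(d\theta)\propto\det M(\theta)\,\mathrm{Dir}_\alpha(d\theta).
$$
We have $\rho_0I\le M\le I$. Writing $\rho$ also for the weights $w_{s,A}=\rho_s$, we have $D(\rho,\theta)=\det M$ and $T_A=-\partial\log D/\partial w_{s,A}$ at $w=\rho$.

Let $\xi_0,\dots,\xi_r$ be independent centered Gaussian vectors with covariance operators $\rho_s(P_s-\Pi)$ relative to $\langle\cdot,\cdot\rangle_\theta$. Set
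$$
\zeta=M^{-1}\sum_{s\ge0}\xi_s,\qquad Z_s=\xi_s-\rho_sP_s\zeta .
$$
The vector $Z_s$ takes a constant value $Z_{s,A}$ on each $A\in\mathcal P_s$. This value is the limit in law of the residual $\sqrt n(\hat w_{s,A}-\rho_s)$. Define
$$
\Gamma(\theta)z=M^{-1}\sum_{s\ge1}\sum_{A\in\mathcal P_s}z_{s,A}\nabla T_A,\qquad
\kappa(\theta)=\tfrac12E\|\Gamma(\theta)Z\|_\theta^2,\qquad K=\int\kappa\,d\pi .
$$
Finally, let $\alpha_*$ be the least value of $\alpha_A$ over groups with at least two cells.

**Theorem 3.**

*(i) $K>0$ if and only if the design is not nested.*

*(ii) For every $\alpha$, $\liminf n^3\Delta_n\ge K$. In particular, in any non-nested design $\delta$ is inadmissible for all large $n$.*

*(iii) If $\alpha_*>2$, then $K<\infty$ and*
$$
n^3\Delta_n\longrightarrow K .
$$
*If $\alpha_*=2$, then $\Delta_n=O(n^{-3}\log n)$. If $\alpha_*<2$, then $\Delta_n=O(n^{-1-\alpha_*})$.*

Section 3.1 shows that the rate $n^{-3}$ can fail whenever $\alpha_*\le2$. One might expect the posterior mean computed by Gibbs sampling to be the estimator that dominates $\delta$. The next result rules this out.

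**Corollary 4.** *If the design is not nested and $\alpha_*>1$, then for all large $n$ neither of $\delta$ and $\hat\theta$ dominates the other.*

## 3 Examples

### 3.1 Three Age Cells

Take $\mathcal P_1=\{A,\{3\}\}$ and $\mathcal P_2=\{\{1\},B\}$, with $A=\{1,2\}$ and $B=\{2,3\}$. These are the overlapping groups in the third simulation setting of Fan et al.

**One observation per source.** Let $\alpha=(1,1,1)$, and consider three data sets.

| Data set | Source 0 | Source 1 | Source 2 | $6\delta$ |
|---|---|---|---|---|
| $d_1$ | $1$ | $A$ | $B$ | $\approx(2.557,\ 2.034,\ 1.409)$ |
| $d_2$ | $2$ | $A$ | $\{1\}$ | $(5/2,\ 5/2,\ 1)$ |
| $d_3$ | $3$ | $A$ | $\{1\}$ | $(8/3,\ 4/3,\ 2)$ |

Since $\ell_{d_1}=\ell_{d_2}+\ell_{d_3}$, any posterior mean at $d_1$ lies on the segment between those at $d_2$ and $d_3$. The vector $(11,-7,-10)$ is orthogonal to the last two rows, but its product with the first is about $-0.2$. Thus $\delta(d_1)$ is off the segment.

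**Large samples.** Put
$$
\sigma(\theta)=\frac{\theta_1\theta_3}{\theta_A\theta_B},\qquad \gamma=\frac{\rho_1\rho_2}{(1-\rho_1)(1-\rho_2)}.
$$
The projections $Q_A$ and $Q_B$ have rank one, and $\operatorname{tr}Q_AQ_B=\sigma$. Hence $D(\rho,\theta)=(1-\rho_1)(1-\rho_2)(1-\gamma\sigma)$ and
$$
\kappa(\theta)=\frac{\gamma^2\,\|M^{-1}\nabla\sigma\|_\theta^2}{2(1-\gamma\sigma)^4}\,
\operatorname{Var}\Big(\frac{Z_{1,A}}{\rho_1(1-\rho_1)}+\frac{Z_{2,B}}{\rho_2(1-\rho_2)}\Big).
$$
For equal sample sizes and uniform $\theta$, this gives $\kappa=128/625$.

Now let $\theta_A\to0$ with $1/2\le\theta_1/\theta_2\le2$. Then $\|\nabla\sigma\|_\theta^2$ is at least a constant times $1/\theta_A$, and $\operatorname{Var}Z_{2,B}$ stays bounded. With $f=\mathbf 1_A/\theta_A-\mathbf 1$, the inequality $M\ge\rho_0I+\rho_1P_1$ gives
$$
\operatorname{Var}Z_{1,A}=\rho_1\|f\|_\theta^2-\rho_1^2\langle f,M^{-1}f\rangle_\theta\ge\frac{\rho_0\rho_1}{\rho_0+\rho_1}\Big(\frac1{\theta_A}-1\Big).
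$$
So $\kappa$ is at least a constant times $\theta_A^{-2}$ in this region. By symmetry, the analogous bound holds near $\theta_B=0$. Therefore $K=\infty$ when $\alpha_*\le2$, and Theorem 3(ii) gives $n^3\Delta_n\to\infty$.

### 3.2 Under-five Age Groups

In the Chinese surveillance example of Fan et al., the groups 0–27 days, 1–11 months and 12–59 months are unions of the six standard groups. The design is nested, so redistribution is admissible.

In their BDHS survey example, the groups 0–3 and 4–11 months both cross the standard group 1–5 months. The common refinement has seven cells. Once these two sources are joined by at least one record classified on the refinement, Theorem 2 shows that redistribution is inadmissible. With a common pseudo-count above one, the best uniform gain has exact order $n^{-3}$. With pseudo-count one, it lies between constant multiples of $n^{-3}$ and $n^{-3}\log n$.

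## 4 Discussion

For age intervals, nesting is exactly the condition under which proportional redistribution is admissible. The cost of overlap is nevertheless small. The risk has order $n^{-1}$, while for $\alpha_*>2$ no competitor can save more than about $K/n^3$ at every parameter value. For point estimation in large samples, this supports using the EM iteration. Posterior simulation remains useful for uncertainty statements.

Two questions are left open. For partitions that are not made of intervals, we prove inadmissibility only in large samples. For $\alpha_*\le2$, we give bounds on $\Delta_n$ but do not determine its exact order.

# Supplementary Material

## S.1 Proof of Lemma 1

We change coordinates so that the integration by parts of Diaconis and Ylvisaker (1979) applies. Fix $d$. Sums run over $s\ge0$ and $A\in\mathcal P_s$. On $(0,\infty)^k$ define
$$
\Psi(\lambda)=\sum\hat w_{s,A}(\lambda_A\log\lambda_A-\lambda_A),
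$$
with gradient and Hessian
$$
\eta=\sum\hat w_{s,A}\mathbf 1_A\log\lambda_A,\qquad H=\sum\hat w_{s,A}\frac{\mathbf 1_A\mathbf 1_A^{\top}}{\lambda_A}.
$$
Every $\hat w_{0,\{i\}}$ is positive. Hence $H$ is positive definite, $\Psi$ is superlinear, and its inward derivative at the boundary is $-\infty$. Thus $\Psi(\lambda)-\eta_0\cdot\lambda$ has a unique, interior minimizer for every $\eta_0$. It follows that $\lambda\mapsto\eta$ is a diffeomorphism onto $\mathbb R^k$.

Since $\sum_s\hat w_{s,A_s(i)}=1$,
$$
H\lambda=\mathbf 1,\qquad H\operatorname{diag}(\lambda)=I-\sum\hat w_{s,A}Q_A(\lambda).
$$
The last matrix has positive eigenvalues. They are at most one because the $Q_A$ are orthogonal projections. As $Q_{\{i\}}=0$, we get $0<D(\hat w,\lambda)\le1$ and $d\eta=D(\hat w,\lambda)\prod_i\lambda_i^{-1}\,d\lambda$.

By the definition of $\hat w$,
$$
F:=\ell_d(\lambda)\,e^{-\nu\lambda_S}\prod_i\lambda_i^{\alpha_i}=\exp\{\nu(\delta\cdot\eta-\lambda_S)\}.
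$$
Because $\nabla_\eta\lambda_S=H^{-1}\mathbf 1=\lambda$, we have $\nabla_\eta F=\nu(\delta-\lambda)F$. Both $F$ and $\nabla_\eta F$ are integrable against $d\eta$, since $D\le1$. Hence $\int(\delta-\lambda)F\,d\eta=0$.

Write $\lambda=t\theta$ with $\theta\in\Theta$. After normalization, $F\,d\eta$ is the product of a gamma law for $t$, with shape and rate $\nu$, and the law proportional to $D(\hat w,\theta)\ell_d(\theta)\mathrm{Dir}_\alpha(d\theta)$. Since $Et=1$, the identity follows.

If $A\subset B$, then $Q_AQ_B=Q_BQ_A=Q_A$. If $A\cap B=\emptyset$, both products vanish. In a nested design, every product of these projections is therefore zero or some $Q_A$, whose trace is $|A|-1$. The traces of all powers of $\sum w_{s,A}Q_A$ are then free of $\theta$, and so is $D$. ∎

## S.2 Proof of Theorem 2

In a nested design $\delta=\hat\theta$. This is a unique Bayes rule with finite Bayes risk, so it is admissible. Steps 1–4 treat non-nested designs, and Step 5 treats the MLE.

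**Step 1: choosing the crossing pair.** Call an interval *closed* if no group crosses it. Let $J=(j_0,j_1]$ be a minimal closed interval that contains two crossing groups. One exists because $S$ is closed. Call a source $s\ge1$ *active* if none of its groups contains $J$. An active source divides $J$ into at least two groups, and we denote the first by $(j_0,f_s]$. Crossing groups inside $J$ belong to active sources.

Put $f=\max f_s$ and $A=(j_0,f]$. Some group of an active source contains both $f$ and $f+1$. Otherwise $A$ and $J\setminus A$ would both be closed, and one of them would contain the crossing pair, contrary to minimality. Among such groups choose $B=(l,l']$ with $l$ largest, and let $s^*$ be its source. Since $f_{s^*}\le f$, the group $B$ is not the first one, so $j_0<f_{s^*}\le l$. Define the nonempty sets
$$
U=A\setminus B,\qquad V=A\cap B,\qquad W=B\setminus A,\qquad B'=(j_0,f_{s^*}]\subset U .
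$$
For each $s\ge1$ choose a group $C_s$ as follows.

- If $s$ is inactive, take the group containing $J$.
- If $f_s\le l$, take its first group in $J$, which lies in $U$. In particular, $C_{s^*}=B'$.
- If $l<f_s<f$, take its second group in $J$, which lies in $V$ by the maximality of $l$.
- If $f_s=f$, take $A$. There is at least one such source.

**Step 2: a relation among likelihoods.** Put all observations of each source $s\ge1$ in $C_s$, and fix $N_0-1$ of the fully classified observations arbitrarily. For $i\in B$, let $d_i$ be the data set whose remaining observation is in cell $i$. For $i\in B'$, define $d_i$ in the same way, but also move one observation of source $s^*$ from $B'$ to $B$. These data sets are distinct, and
$$
\sum_{i\in B}\ell_{d_i}=\sum_{i\in B'}\ell_{d_i}. \tag{2}
$$
Indeed, each side is $\theta_B\theta_{B'}$ times the likelihood of the other $n-2$ observations.

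**Step 3: separating the estimates.** For one of these data sets, put $\lambda=\nu(1-\omega)\delta$, where $\omega$ is the sum of $\hat w_{s,C_s}$ over inactive sources. Summing (1) over $U$, $V$ and $W$ gives
$$
\lambda_U=a_U+p\frac{\delta_U}{\delta_A},\qquad
\lambda_V=a_V+t+p\frac{\delta_V}{\delta_A},\qquad
\lambda_W=a_W+1-t .
$$
Here $p\ge1$ counts the observations reported in $A$. The value of $t$ is $1$ for $i\in V$, $0$ for $i\in W$, and $\delta_V/\delta_B\in(0,1)$ for $i\in B'$.

The positive constants $a_U,a_V,a_W$ collect the pseudo-counts and the remaining observations reported inside each set. They do not depend on $i$, because exactly one of the two varying observations is always reported inside $U$. The equations also show that $\omega<1$.

Solving them, we obtain
$$
\lambda_U=g(t):=a_U\Big(1+\frac{p}{a_U+a_V+t}\Big),\qquad \lambda_{A\cup B}=a_U+a_V+a_W+p+1 .
$$
The total $\lambda_{A\cup B}$ is the same for all $i$, and $t=a_W+1-\lambda_W$. Hence
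$$
g(t)-(1-t)g(0)-tg(1)=h_0\cdot\lambda
$$
for a vector $h_0$ that does not depend on $i$. This quantity is zero for $i\in B$. It is negative for $i\in B'$, because $g$ is strictly convex. Adding a small positive multiple of $\mathbf 1$ to $h_0$ gives a vector $h$ with
$$
h\cdot\delta(d_i)>0\quad(i\in B),\qquad h\cdot\delta(d_i)<0\quad(i\in B').
$$

**Step 4: the dominating estimator.** Let $u(d_i)=-1/c(d_i)$ for $i\in B$, let $u(d_i)=1/c(d_i)$ for $i\in B'$, and let $u=0$ elsewhere. By (2), $E_\theta u=0$ for every $\theta$. Also $u\,h\cdot\delta<0$ wherever $u\ne0$.

Define $\delta^\varepsilon_j\propto\delta_je^{\varepsilon uh_j}$. Since $E_\theta u=0$,
$$
R(\delta^\varepsilon,\theta)-R(\delta,\theta)=E_\theta\log\sum_j\delta_je^{\varepsilon uh_j}.
$$
At each $d_i$ the logarithm equals $\varepsilon u\,h\cdot\delta+O(\varepsilon^2)$, which is negative for small $\varepsilon>0$. It vanishes at all other data sets. The choice of $\varepsilon$ does not involve $\theta$, so (i) follows.

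**Step 5: the MLE.** Every MLE satisfies (1) with $\alpha=0$, omitting terms with zero counts. Suppose that the design is not nested and $N_0\ge3$. Place one fixed fully classified observation in $V$ and one in $W$. Then $a_U,a_V,a_W\ge1$, and Step 3 applies. Replacing $\delta$ by $\delta+\varepsilon uh$ changes the squared error risk by
$$
E_\theta\big[2\varepsilon u\,h\cdot\delta+\varepsilon^2u^2|h|^2\big],
$$
which is negative throughout $\Theta$ for small $\varepsilon$. Projecting onto the closed simplex cannot increase the loss.

For a nested design we use the standard stepwise Bayes argument. Expand $\ell_d=\sum_m c_m\theta^m$, and let $j(d)$ be the least support size of an exponent $m$ with $c_m>0$. Let $\mu_j$ be the sum, over faces with support $F$ of size $j$, of the measures with density $\prod_{i\in F}\theta_i^{-1}$. For $j=1$ these are unit point masses.

As $\varepsilon\to0$, the $\mathrm{Dir}_{\varepsilon\mathbf 1}$ posterior mean converges to an average of the vectors $m/n$ with support size $j(d)$. The weights are proportional to $c_m\prod_{m_i>0}(m_i-1)!$. This limit $\delta^0(d)$ is the mean of the finite measure $\ell_d\,\mu_{j(d)}$, after normalization. By Lemma 1 it is also a limit of maximizers of $\ell_d\prod_i\theta_i^\varepsilon$, and hence an MLE.

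Suppose that $\delta'$ has risk at most that of $\delta^0$ on $\Theta$, and so by continuity on its closure. Assume inductively that the two estimators agree when $j(d)<j$. On faces of size $j$, only data with $j(d)=j$ then contribute to the risk difference. Integrating against $\mu_j$ gives
$$
\sum_{d:\,j(d)=j}c(d)\,|\delta'(d)-\delta^0(d)|^2\int\ell_d\,d\mu_j\le0 .
$$
So they also agree when $j(d)=j$. Thus $\delta'=\delta^0$, and $\delta^0$ is admissible. ∎

## S.3 Proof of Theorem 3

We prove the upper bound (iii), then the lower bound (ii), and finally (i). Constants $C$ may depend on the design, on $\alpha$ and on the order of a moment, but not on $n$ or $\theta$. We write $\|\cdot\|_{L^q}$ for norms under $P_\theta$, and $E_\mu$ for expectation under the joint law with $\theta\sim\mu$.

### Step 1: reduction to Bayes regret

For a prior $\mu$ on the closed simplex, let $\delta^\mu$ be its posterior mean and put $\mathcal R_n(\mu)=E_\mu L(\delta,\delta^\mu)$. The averaged risk difference
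$$
E_\mu\sum_i\theta_i\log(\delta'_i/\delta_i)
$$
has supremum $\mathcal R_n(\mu)$ over $\delta'$. It is concave and continuous in $\delta'$, and it is affine and continuous on the compact convex set of priors. Under these conditions Sion's (1958) theorem allows the supremum and infimum to be exchanged, so
$$
\Delta_n=\inf_\mu\mathcal R_n(\mu). \tag{3}
$$

### Step 2: moment bounds and linearization

Let $b_{s,A}=\nu\hat w_{s,A}\delta_A$ be the counts including pseudo-counts, and let $N'_s=\sum_Ab_{s,A}$. Equation (1) implies $\sum_{s,A}b_{s,A}(\theta_A-\delta_A)/\delta_A=0$. Therefore
$$
\sum_{s,A}N'_s\frac{(\theta_A-\delta_A)^2}{\delta_A}=-\sum_{s,A}(b_{s,A}-N'_s\theta_A)\frac{\theta_A-\delta_A}{\delta_A}.
$$
Put $\chi^2=\sum_i(\theta_i-\delta_i)^2/\delta_i$. The Cauchy–Schwarz inequality and $\nu\delta_A\ge x_A+\alpha_A$ give
$$
n\chi^2\le C\sum_{s,A}\frac{(b_{s,A}-N'_s\theta_A)^2}{1+x_A}.
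$$
The usual binomial moment bounds are $\|b_{s,A}-N'_s\theta_A\|_{L^q}^2\le C(1+n\theta_A)$ and $\|(1+x_A)^{-1}\|_{L^q}\le C/(1+n\theta_A)$. Moreover, for any $F\subset S$ we have $|\delta_F-\theta_F|\le\chi\sqrt{\delta_F}$, and hence $\sqrt{\delta_F}\le\sqrt{\theta_F}+\chi$. Thus, for every finite $q$ and uniformly on the closed simplex,
$$
\|n\chi^2\|_{L^q}\le C,\qquad \|\delta_F-\theta_F\|_{L^q}\le C\big(\sqrt{\theta_F/n}+1/n\big). \tag{4}
$$

For $\theta\in\Theta$, let $e$ be the largest of the numbers $|\hat w_{s,A}-\rho_s|$ and $|\theta_i/\theta_A-\delta_i/\delta_A|$, over non-singleton groups $A$ and $i\in A$. Let $\theta_*$ be the least $\theta_A$ over these groups. We have $e\le1$ and
$$
\max(\theta_A,\delta_A)\,|\hat w_{s,A}-\rho_s|\le|\theta_A-\delta_A|+|y_{s,A}/\nu-\rho_s\theta_A|,
$$
$$
\max(\theta_A,\delta_A)\,\Big|\frac{\theta_i}{\theta_A}-\frac{\delta_i}{\delta_A}\Big|\le|\theta_i-\delta_i|+|\theta_A-\delta_A| .
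$$
Consequently, for every compact $\mathcal K\subset\Theta$,
$$
\|e\|_{L^q}\le C\min\{1,(n\theta_*)^{-1/2}\},\qquad \|e\,\mathbf 1\{\delta\in\mathcal K\}\|_{L^q}\le C_{\mathcal K}\,n^{-1/2}. \tag{5}
$$

By the implicit function theorem, $\delta$ and $\hat w$ are smooth functions of $(y/n,1/n)$ near $((\rho_s\theta_A)_{s,A},0)$ for each $\theta\in\Theta$. Put $Z^n=\sqrt n(\hat w-\rho)$. The vector equal to $\sqrt n(y_{s,A}/n-\rho_s\theta_A)/\theta_A$ on each $A\in\mathcal P_s$ converges in law to $\xi_s$. Linearizing $\sum_s\hat w_{s,A_s(i)}=1$ therefore gives, with coordinatewise division,
$$
\big(\sqrt n(\delta-\theta)/\theta,\ Z^n\big)\Rightarrow(\zeta,Z).
$$
The covariance operator of $\zeta$ is $M^{-1}-\Pi$, and
$$
\operatorname{Cov}(Z_s,\zeta)=\rho_s(P_s-\Pi)M^{-1}-\rho_sP_s(M^{-1}-\Pi)=0. \tag{6}
$$

### Step 3: the upper bound

In this step $\theta\sim\pi$. Put $\Lambda(\theta)=D(\hat w,\theta)/D(\rho,\theta)$. Lemma 1 says that $E_\pi[(\theta-\delta)\Lambda(\theta)\mid d]=0$, or equivalently
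$$
\Lambda(\delta)(\delta^\pi-\delta)=-E_\pi\big[(\theta-\delta)\{\Lambda(\theta)-\Lambda(\delta)\}\mid d\big]. \tag{7}
$$
The function $D$ is a polynomial in the weights and conditional probabilities of non-singleton groups, and $D(\rho,\cdot)\ge\rho_0^k$. Since $\Lambda\equiv1$ when $\hat w=\rho$,
$$
|\Lambda(\delta)-1|\le Ce,\qquad|\Lambda(\theta)-\Lambda(\delta)|\le Ce^2 .
$$
If $\Lambda(\delta)\ge1/2$, then (7) gives $|\delta_i^\pi-\delta_i|\le C\,E_\pi[|\theta_i-\delta_i|e^2\mid d]$. If $\Lambda(\delta)<1/2$, then $e$ is bounded below for every $\theta$, and the same inequality holds trivially.

Put $G_n=n^{3/2}(\delta^\pi-\delta)/\delta$. Bounding KL divergence by chi-square divergence and using Jensen's inequality, we get
$$
n^3L(\delta,\delta^\pi)\le\|G_n\|_\delta^2\le Cn^3E_\pi[\chi^2e^4\mid d]. \tag{8}
$$
By (4) and (5),
$$
\mathcal R_n(\pi)\le\frac Cn\int\min\{1,(n\theta_*)^{-2}\}\,d\pi. \tag{9}
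$$
Since $\pi\le C\,\mathrm{Dir}_\alpha$, we have $\pi(\theta_*\le t)\le Ct^{\alpha_*}$. With (3), this proves the two bounds in (iii) for $\alpha_*\le2$.

For the constant, we use the Bernstein–von Mises theorem (van der Vaart, 1998, Theorem 10.1). Its conditions hold because the data are independent replicates of a fixed smooth multinomial experiment, source 0 supplies consistent tests and nonsingular information, and $\pi$ has a positive continuous density. It states that the posterior law of $\sqrt n(\theta-\delta)/\delta$ approaches the law of $\zeta$ in total variation, in probability. Under the joint law, (4) makes all posterior moments of this vector bounded in probability, so they converge too.

Uniformly for $\delta$ in a compact subset of $\Theta$ and $\theta\in\Theta$,
$$
\Lambda(\theta)-\Lambda(\delta)=-\sum_{s\ge1,A}(\hat w_{s,A}-\rho_s)\nabla T_A(\delta)\cdot(\theta-\delta)
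+O\big(|\hat w-\rho|^2|\theta-\delta|+|\hat w-\rho||\theta-\delta|^2\big).
$$
Euler's identity gives $\Pi\nabla T_A=0$. Substituting in (7) therefore yields
$$
G_n=\Gamma(\delta)Z^n+o_P(1). \tag{10}
$$
It follows that $n^3L(\delta,\delta^\pi)\Rightarrow\frac12\|\Gamma(\theta)Z\|_\theta^2$, with $\theta\sim\pi$.

If $\alpha_*>2$, then (4), (5) and (8) bound these variables in $L^q$ of the joint law for $1<q<\alpha_*/2$. They are then uniformly integrable, so $n^3\mathcal R_n(\pi)\to K<\infty$. By (3), $\limsup n^3\Delta_n\le K$. The limit in (iii) will follow from (ii).

For every $\alpha$, the second bound in (5), together with (4) and (8), also gives
$$
\sup_nE_\pi\big[|G_n|^q\,\mathbf 1\{\delta\in\mathcal K\}\big]<\infty\qquad(q<\infty). \tag{11}
$$

### Step 4: nearly optimal priors put no limiting mass on the boundary

To prove (ii), we may assume that $\liminf n^3\Delta_n$ is finite. By (3), there is a subsequence of priors $\mu_n\Rightarrow\mu$ along which $n^3\mathcal R_n(\mu_n)$ tends to this value. Pinsker's inequality gives $E_{\mu_n}|\delta^{\mu_n}-\delta|=O(n^{-3/2})$. Hence, for every bounded function $g$,
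$$
n\,E_{\mu_n}[(\theta-\delta)g(\delta)]\to0. \tag{12}
$$

Fix a nonempty proper subset $F$ of $S$. Let $q_A(\theta)=\theta_{A\cap F}/\theta_A$, taken to be identically one if $A\subset F$. Summing (1) over $F$ gives
$$
\alpha_F-\alpha_S\delta_F=-\sum_{s\ge0,A}(y_{s,A}-N_s\delta_A)\,q_A(\delta). \tag{13}
$$
Let $\psi\ge0$ be a smooth function of the coordinates outside $F$, supported where all of them are bounded away from zero. Let $\psi_0$ be smooth with values in $[0,1]$, with $\psi_0(0)=1$ and $\psi_0=0$ on $[1,\infty)$. For $0<\tau<1$, put
$$
\phi(\theta)=\psi(\theta)\psi_0(\theta_F/\tau),\qquad g_A=q_A\phi .
$$
Each $g_A$ is smooth on the closed simplex.

Multiply (13) by $\phi(\delta)$ and take expectations. By (12), we may replace $N_s\delta_A$ by $N_s\theta_A$ at a cost of $o(1)$. Taylor's theorem, Cauchy–Schwarz and (4) give, uniformly in $\theta$ for fixed $\tau$,
$$
\big|E_\theta[(y_{s,A}-N_s\theta_A)g_A(\delta)]\big|\le C\sqrt{\theta_A}\sum_i\sqrt{\theta_i}\,|\partial_ig_A(\theta)|+O(n^{-1/2}).
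$$
The derivatives vanish for $\theta_F>\tau$. They are bounded by $C(1+q_A/\tau)$ for $i\in F$ and by $Cq_A$ for $i\notin F$, where $C$ may depend on $\psi$ but not on $\tau$. Also $q_A\sqrt{\theta_A}\le\sqrt{\theta_F}$. Letting $n\to\infty$, we obtain
$$
\int(\alpha_F-\alpha_S\theta_F)\phi\,d\mu\le C\int_{\theta_F\le\tau}\Big(\sqrt{\theta_F}+\frac{\theta_F}\tau\Big)d\mu\le 2C\,\mu(0<\theta_F\le\tau).
$$
Letting $\tau\to0$ gives $\alpha_F\int_{\theta_F=0}\psi\,d\mu=0$. Since $F$ and $\psi$ were arbitrary, $\mu(\Theta)=1$.

### Step 5: the limiting prior is $\pi$

Let $f(\theta,\delta,\hat w)$ be smooth and vanish unless $\delta$ lies in a fixed compact subset of $\Theta$. Then, uniformly on the closed simplex,
$$
E_\theta f=f_0(\theta)+\frac{f_1(\theta)}n+\frac{f_2(\theta)}{n^2}+o(n^{-2}), \tag{14}
$$
where the $f_j$ are smooth and compactly supported in $\Theta$.

To see this for $\theta$ near the compact set, expand $f$ to fourth order in $(y/n,1/n)$. The central moments of $y/n$ are polynomials in $1/n$, and the expected remainder is $O(n^{-5/2})$. The data leave the neighborhood of the expansion with exponentially small probability. For all other $\theta$, (4) shows that $E_\theta f$ decays faster than every power of $1/n$.

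In this step, use the coordinates $\theta_1,\dots,\theta_{k-1}$. Let $\Sigma(\theta)$ be the asymptotic covariance matrix of $\sqrt n(\delta-\theta)$, which is positive definite. Take $f=(\theta-\delta)\cdot v(\delta)$ for a smooth compactly supported vector field $v$. Then
$$
f_0=0,\qquad f_1=\beta\cdot v-\sum_{i,j}\Sigma_{ij}\partial_jv_i,
$$
where $\beta$ is a smooth field that does not depend on $v$.

By (12), $\int f_1\,d\mu=0$. By (11), $nE_\pi f=O(n^{-1/2})$, so $\int f_1\,d\pi=0$ as well. Write $\pi$ also for its density. Integrating the last identity by parts gives $\pi\beta_i=-\sum_j\partial_j(\pi\Sigma_{ij})$, and therefore
$$
f_1=-\pi^{-1}\operatorname{div}(\pi\Sigma v).
$$
The field $\pi\Sigma v$ ranges over all smooth compactly supported fields. Thus the distribution $\pi^{-1}\mu$ has zero gradient on $\Theta$ and is constant. Step 4 now gives $\mu=\pi$.

### Step 6: the lower bound

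Take a smooth function $\phi:\Theta\to[0,1]$ with compact support, and set
$$
u_n=\phi(\delta)\Gamma(\delta)Z^n,\qquad f=\phi(\delta)\,(\theta-\delta)\cdot\Gamma(\delta)(\hat w-\rho).
$$
In (14) we have $f_0=0$. The coefficient $f_1$ is a linear combination of covariances between $\zeta$ and $Z$, so it vanishes by (6). Since $\mu_n\Rightarrow\pi$,
$$
\lim n^2E_{\mu_n}f=\int f_2\,d\pi=\lim n^2E_\pi f=\lim E_\pi\langle G_n,u_n\rangle_\delta=2\int\phi\kappa\,d\pi .
$$
The last equality uses (10), with uniform integrability from (5) and (11). Applying (14) to $\|u_n\|_\delta^2/n$ also gives $E_{\mu_n}\|u_n\|_\delta^2\to2\int\phi^2\kappa\,d\pi$.

Consider the estimator $\delta'_i\propto\delta_i\exp(n^{-3/2}u_{n,i})$. We have $\delta\cdot u_n=0$ and $n^{-3/2}|u_n|\le C/n$. Hence, uniformly in the data,
$$
n^3\{L(\delta,\theta)-L(\delta',\theta)\}\ge n^2f-\tfrac12(1+o(1))\|u_n\|_\delta^2 .
$$
Taking expectations under $\mu_n$ gives
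$$
\lim n^3\mathcal R_n(\mu_n)\ge\int(2\phi-\phi^2)\kappa\,d\pi .
$$
Letting $\phi\uparrow1$ proves (ii) and completes the proof of (iii).

### Step 7: positivity of $K$

In a nested design, each $T_A$ is constant by Lemma 1, so $K=0$.

Conversely, suppose that $K=0$, so that $\kappa\equiv0$ by continuity. The support of $(Z_s)_{s\ge1}$ contains every family $z$ with $\sum_A\theta_Az_{s,A}=0$ for each $s$. Indeed, $\xi_s=z_s$ and $\xi_0=-\sum_{s\ge1}z_s$ give $\zeta=0$ and $Z_s=z_s$. Thus, for any two groups $A\ne A'$ of one source,
$$
\nabla T_A=\frac{\theta_A}{\theta_{A'}}\nabla T_{A'} .
$$
By homogeneity, this holds on the whole orthant. Equality of mixed partial derivatives forces $\nabla T_{A'}$, and hence $\nabla T_A$, to be parallel to $\nabla(\theta_A/\theta_{A'})$. The level sets of this ratio are convex, so $T_A$ is a function of $\theta_A/\theta_{A'}$ alone.

Order the cells, give the $j$th cell mass $t^j$, and let $t\to0$. The matrices $P_s$ and $Q_A$ converge to triangular matrices. The $i$th diagonal entry of $M$ converges to
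$$
m_i=\sum_{s\ge0}\rho_s\,\mathbf 1\{i\text{ comes first in }A_s(i)\}\ \ge\rho_0 .
$$
Hence $T_A\to\sum1/m_i$, where the sum is over all cells of $A$ except its first. If the ordering begins with a cell of $A$, then $\theta_A/\theta_{A'}\to\infty$ continuously. The limit of $T_A$ must therefore be the same for all such orderings.

Suppose that $A$ crosses a group $B$. Then $A\ne S$, so its source has a second group $A'$. Start an ordering with a cell of $A\setminus B$, continue with the rest of $A$, and finish with the remaining cells. Now move one cell of $B\setminus A$ to second place. No $m_i$ with $i\in A$ increases. The value for the first cell of $A\cap B$ strictly decreases, because that cell no longer comes first in $B$. The limit of $T_A$ therefore strictly increases, which is a contradiction. This proves (i). ∎

## S.4 Proof of Corollary 4

The estimator $\hat\theta$ is admissible, so $\delta$ does not dominate it. For the other direction, we compare Bayes risks under $\pi$. By (9), the excess Bayes risk of $\delta$ is $o(n^{-2})$ when $\alpha_*>1$.

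Write $D=D(\rho,\theta)$. Since $\mathrm{Dir}_\alpha\propto\pi/D$,
$$
\hat\theta-\delta^\pi=\frac{\operatorname{Cov}_\pi(\theta,1/D\mid d)}{E_\pi(1/D\mid d)} .
$$
The posterior moment convergence in Step 3 of S.3 gives $n(\hat\theta-\delta^\pi)/\delta\to-M^{-1}\nabla\log D$ in probability. By Fatou's lemma,
$$
\liminf n^2E_\pi L(\hat\theta,\delta^\pi)\ge\tfrac12\int\|M^{-1}\nabla\log D\|_\theta^2\,d\pi .
$$
It remains to show that $D$ is not constant.

Take crossing groups $A$ and $B$, and pick one cell from each of $A\setminus B$, $A\cap B$ and $B\setminus A$. Label them $1,2,3$. Give the other cells masses $t,t^2,\dots$ and let $t\to0$. Then $M$ becomes block triangular, and $D$ tends to a positive constant times the determinant for the design restricted to the three cells.

Let $a_0$ be the total share of the sources that separate all three cells. Let $a_j$ be the total share of those that split off only cell $j$. Then $a_1a_3>0$. On mean-zero vectors, the restricted $M$ is $a_0I$ plus the sum of $a_j$ times the projection onto the centered indicator of $j$. With $\theta_1+\theta_2+\theta_3=1$, its determinant is
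$$
a_0^2+a_0\sum_{j=1}^3a_j+\sum_{1\le j<l\le3}a_ja_l\Big(1-\frac{\theta_j\theta_l}{(1-\theta_j)(1-\theta_l)}\Big).
$$
The last sum equals $\frac34\sum_{j<l} a_ja_l$ at the center of the triangle. Its average over the three edge midpoints is $\frac23\sum_{j<l} a_ja_l$. Hence $D$ is not constant. For large $n$, the estimator $\hat\theta$ thus has larger $\pi$-average risk than $\delta$ and cannot dominate it. ∎
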